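# Max-plus scaling and entrywise accurate eigendecompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus algebra predicts the orders of magnitude of eigenvalues, singular values and statistical leverage scores. The predictions are exact for generic matrices of Puiseux series, but can fail badly for a fixed complex matrix. We show that a random change in the last digit of each entry supplies enough genericity to compute all of these quantities to high relative accuracy.

First, after a zero-preserving relative perturbation of size $\delta$, the nonzero eigenvalues of any $n\times n$ matrix are simple with high probability. Their inverse relative gaps, and the componentwise condition numbers of these eigenvalues and of every entry of their eigenvectors, are polynomial in $n/\delta$. Second, for any matrix with $L$-bit mantissas and $L$-bit exponents, we compute $L$ leading bits of each of these eigenvalues and eigenvector entries in $n^4L^{O(1)}$ bit operations. The results extend to matrix polynomials, the singular value decomposition and leverage scores.

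## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ have floating-point entries. Each entry is uncertain in its last digit, so it is natural to ask an eigensolver for pairs $(\tilde\lambda,\tilde x)$ that match the exact eigenpairs $(\lambda,x)$ of a single matrix $\hat A$, in the sense that
$$|\hat A-A|\le\delta|A|,\qquad |\tilde\lambda-\lambda|\le\delta|\lambda|,\qquad |\tilde x-x|\le\delta|x|. \tag{1}$$
Absolute values and inequalities are taken entry by entry. We call such a solver *entrywise stable*. It finds the leading digits of an eigenvalue, however small, whenever the data determine them.

General purpose eigensolvers are stable only in norm. Banks, Garza-Vargas, Kulkarni and Srivastava [2] proved that a small dense random perturbation separates the eigenvalues and makes them well conditioned, and derived a fast algorithm from this. See [19] for sparse perturbations and [4] for a recent algorithm in logarithmic precision. Such bounds say little about badly scaled matrices. The eigenvalues of $\left[\begin{smallmatrix}2^E&1\\1&0\end{smallmatrix}\right]$ are close to $2^E$ and $-2^{-E}$. A normwise bound certifies the second only with about $2E$ bits of precision, which is exponential in the length of the input.

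High relative accuracy is known for special classes, including bidiagonal matrices [7], scaled positive definite matrices [8] and matrices whose minors can be evaluated accurately [6]. For entrywise inversion of diagonally dominant matrices see [10]. Demmel [5] conjectured that the determinant of a general floating-point matrix with long exponents cannot be computed accurately in polynomial time, and closed his survey by asking what can be done for the nonsymmetric eigenproblem.

Max-plus algebra is designed for entries of widely varying size. It describes the eigenvalues of generic matrices of Puiseux series [1]. It has been used to scale polynomial eigenproblems [9, 17] and to estimate singular values [13], LU factors [14] and leverage scores [12]. Hook [12] observes that these estimates fail on a small set of matrices, that randomizing the phases of the entries tends to repair them, and that suitable preprocessing is needed.

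In this paper we use a preprocessing step that (1) permits: we multiply each entry by a random number in $[1,1+\delta]$. Afterwards the max-plus estimate of a determinant may still be wrong, but only by a controlled number of bits, and those bits can be computed. This gives an entrywise stable algorithm for the nonzero spectrum of every matrix. To our knowledge no polynomial time algorithm with this guarantee was known, even for eigenvalues alone or singular values alone. Demmel's conjecture concerns the unperturbed input and is not affected.

The algorithm rests on a zero-preserving, relative counterpart of the separation theorem of [2]. The closest earlier results are Minami's estimate for Hermitian matrices with a random diagonal [16], the zero-preserving analysis of symmetric linear systems in [18], and Cheung and Cucker's bounds on the componentwise condition numbers of determinants and inverses [3]. Section 2 gives examples, Section 3 proves the separation theorem, and Section 4 presents the algorithm.

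### 1.1 Quick introduction to max-plus scaling

For an $n\times n$ matrix $\mathcal A$ over $\mathbb R\cup\{-\infty\}$, the *max-plus permanent* and *max-plus inverse* are
$$\operatorname{perm}(\mathcal A)=\max_\pi\sum_s\mathcal A_{s\pi(s)},\qquad (\mathcal A^{\otimes-1})_{si}=\operatorname{perm}\big(\mathcal A([i]^c,[s]^c)\big)-\operatorname{perm}(\mathcal A).$$
Here $\pi$ ranges over permutations, or *assignments*, and $\mathcal A([i]^c,[s]^c)$ omits row $i$ and column $s$. We use the following form of Hungarian scaling (compare [12, Section 4]).

**Lemma 1.1.** *Let $\mathcal A$ have entries in $\mathbb Z\cup\{-\infty\}$ and finite permanent, and fix $i$. In $O(n^3)$ operations we can add integers to its rows and columns to obtain $\mathcal H\le0$ with $\operatorname{perm}(\mathcal H)=0$, such that every entry in column $i$ of $\mathcal H^{\otimes-1}$ is $0$ or $-\infty$. We also learn which entries are $-\infty$.*

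*Proof.* The dual variables of the Hungarian algorithm give $\mathcal H\le0$ with a zero assignment. Permute the columns to put this assignment on the diagonal. Then $d_s=(\mathcal H^{\otimes-1})_{si}$ is the largest weight of a path from $s$ to $i$, which Dijkstra's algorithm computes. Replace each infinite $d_s$ by the smallest finite one, and replace $\mathcal H_{st}$ by $\mathcal H_{st}-d_s+d_t$. The entries stay nonpositive, the diagonal stays zero, and every heaviest path to $i$ now has weight zero. ∎

Throughout, $\log$ has base 2, $\|\cdot\|$ is the spectral norm, and $\preceq$ is the order on Hermitian matrices. An *$L$-bit floating-point number* is $(a+b\sqrt{-1})2^E$, where $a,b,E$ are integers of at most $L$ bits. We count bit operations, using fast integer multiplication, and $\tilde O$ hides logarithmic factors.

### 1.2 Randomly rounded eigenproblems

Let $P(\lambda)=\sum_{k=0}^qA_k\lambda^k$ be an $n\times n$ matrix polynomial, with $q\ge1$, and put $N=nq$. Index the nonzero entries $a_e=(A_k)_{ij}$ by $e=(i,j,k)$. For $0<\delta\le1$, the *random rounding* $\hat P$ replaces $a_e$ by $z_ea_e$, where the multipliers $z_e$ are independent and uniform on $[1,1+\delta]$. Write
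$$F(z,\lambda)=\det\hat P(\lambda),\qquad\partial_e=\partial/\partial z_e.$$
We assume that $F$ is not the zero polynomial, which is automatic for $A-\lambda I$. Eigenvalues are the finite roots of $F(z,\cdot)$. At a simple eigenvalue the adjugate $\operatorname{adj}\hat P(\lambda)$ has rank one, and its nonzero columns and rows are right and left eigenvectors.

**Theorem 1.2.** *Round $P$ randomly, leaving at most one of the coefficient matrices unperturbed. Let $m\ge1$ bound the number of perturbed entries, let $0<\eta<1$, and put*
$$\rho=\frac{\delta\eta}{12mNn^2},\qquad\gamma=\frac{\rho}{8qm}.$$
*With probability at least $1-\eta$, every nonzero eigenvalue $\lambda$ of $\hat P$ has the following properties.*

**a)** *It is simple, and every other eigenvalue is at distance at least $\gamma|\lambda|$ from it.*

**b)** *Regard $\lambda$ and $X=\operatorname{adj}\hat P(\lambda)$ as functions of $z$. For every perturbed entry $e$,*
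$$|\partial_e\lambda|\le\frac4\rho|\lambda|,\qquad|\partial_eX|\le\frac{12N}\rho|X|.$$

For $A-\lambda I$ with only $A$ perturbed, the relative gaps are at least $\delta\eta/(96n^7)$. Nothing is assumed about the zero pattern or the sizes of the entries, and real matrices stay real.

**Theorem 1.3.** *Let $P$ have $L$-bit floating-point entries, with $L\ge\log N+10$, and put $\delta=2^{-L}$. Algorithm 1 draws a random rounding $\hat P$ of all the coefficients and uses $q^2n^4L^{O(1)}$ bit operations. With probability at least $1-\delta$, its output consists of one triple $(\tilde\lambda,\tilde x,\tilde y)$ for each nonzero eigenvalue $\lambda$ of $\hat P$, and*
$$|\tilde\lambda-\lambda|\le\delta|\lambda|,\qquad|\tilde x-x|\le\delta|x|,\qquad|\tilde y-y|\le\delta|y|$$
*for some right and left eigenvectors $x,y$ belonging to $\lambda$.*

The algorithm generates only $O(nL)$ bits of each multiplier. For $q=1$ its cost is, up to powers of $L$, that of the textbook modular computation of the characteristic polynomial of an integer matrix.

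**Corollary 1.4.** *Let $A\in\mathbb C^{n\times d}$, with $d\le n$, have $L$-bit floating-point entries, where $L\ge\log n+10$. In $n^4L^{O(1)}$ bit operations, with probability at least $1-2^{-L}$, we can compute any one of the following with relative error at most $2^{-L}$ in every entry, for a single matrix $\hat A$ satisfying $|\hat A-A|\le2^{-L}|A|$.*

**a)** *For square $A$: all eigenvalues of $\hat A$, and eigenvectors for the nonzero ones. If $A$ is real symmetric then so is $\hat A$.*

**b)** *All singular values of $\hat A$, and singular vectors for the nonzero ones.*

**c)** *All statistical leverage scores of $\hat A$, that is, the diagonal of the orthogonal projector onto its column space.*

## 2 Worked examples

**Example 2.1.** The problem matrix of [12, Example 1.2] is
$$A=\begin{bmatrix}1000&1000\\1&100\\10&10\end{bmatrix}.$$
Its $2\times2$ minors are $99000$, $0$ and $-990$, so its third leverage score is $1/10001$. Max-plus algebra predicts $10^{-2}$, because it estimates the vanishing minor as $10^4$. After rounding, that minor is at most $3\cdot10^4\delta$ in modulus, so for small $\delta$ the prediction is still wrong. However, the minor is now unlikely to be much smaller than $10^4\delta$. Rounding limits the cancellation, and this is all that the algorithm needs.

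**Example 2.2.** Let $A$ be the Jordan block with ones on the diagonal and superdiagonal, and round $A$. The eigenvalue $\hat a_{nn}$ has left eigenvector $\underline e_n$, and its right eigenvector satisfies
$$\frac{x_j}{x_{j+1}}=\frac{\hat a_{j,j+1}}{\hat a_{nn}-\hat a_{jj}}.$$
Each ratio has modulus at least $1/\delta$. The normwise condition number of this eigenvalue is therefore at least $\delta^{1-n}$, so Theorem 1.2 b) has no normwise analogue. Also $|\det(\hat A-I)|\le\delta^n$, although the sizes of the terms suggest a value of order one. Cancellation of $nL$ bits does occur, and the algorithm has to allow for it.

## 3 Generic behavior of randomly rounded matrices

The determinant is affine in each multiplier. As one multiplier varies, an eigenvalue therefore either stays fixed or follows an inverse branch of a rational function. We control these branches with Koebe's quarter theorem: if $\varphi$ is holomorphic and injective on the disc of radius $r$ about $\zeta$, then its image contains the open disc of radius $r|\varphi'(\zeta)|/4$ about $\varphi(\zeta)$. The use of univalent inverse branches in the analysis of root finding goes back to Smale [20].

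Fix a perturbed entry $e$ and condition on the other multipliers. Writing $\zeta$ for a variable in place of $z_e$, we almost surely have
$$F=g(\lambda)\big(u(\lambda)+\zeta v(\lambda)\big),$$
with $g\ne0$ and $u,v$ coprime. Put $R=-u/v$. This is a rational function of degree at most $N$, possibly a constant or $\infty$. Each entry of the adjugate has the form $c_0(\lambda)+\zeta c_1(\lambda)$, with $c_0,c_1$ of degree at most $N$.

Let $Z_e$ consist of the following points of the Riemann sphere:

- $0$, $\infty$ and the zeros of $g$;
- the critical points of $R$, if $R$ is not constant;
- the zeros of each of the $n^2$ polynomials $vc_0-uc_1$ that is not identically zero.

There are at most $2N-2$ critical points, so $|Z_e|\le3N+2Nn^2$. Let $E_e$ consist of $R(Z_e)$ together with the numbers $-c_0(\lambda)/c_1(\lambda)$ for which $g(\lambda)=0$ and $c_1(\lambda)\ne0$. Then $|E_e|\le6Nn^2$, and $E_e$ does not depend on $z_e$.

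Call $z$ *good* if, for every $e$, the open disc $D_e$ of radius $\rho$ about $z_e$ misses $E_e$. The probability that $z$ is not good is at most
$$m\cdot6Nn^2\cdot2\rho/\delta=\eta.$$

**Lemma 3.1.** *Let $z$ be good and suppose that $R(\mu)\in D_e$. Then $R$ has an injective holomorphic inverse branch $\varphi:D_e\to\mathbb C$ whose image contains $\mu$. The image contains no point of $Z_e$, no zero of $v$, and exactly one eigenvalue, namely $\varphi(z_e)$, which is simple. For $\zeta\in D_e$, the image contains the open disc about $\varphi(\zeta)$ of radius*
$$r(\zeta)=\tfrac14\big(\rho-|\zeta-z_e|\big)|\varphi'(\zeta)|. \tag{2}$$

*Proof.* If $R$ were constant its value would lie in $E_e$, so $R$ is not constant. The disc $D_e$ is simply connected and contains no critical value. Hence $R$ maps each component of $R^{-1}(D_e)$ conformally onto $D_e$, which defines $\varphi$.

The image misses $Z_e$ because $D_e$ misses $R(Z_e)$. It misses the zeros of $v$ because they are poles of $R$. On the image, $F(z,\cdot)=gv\,(z_e-R)$, where $gv$ does not vanish and $R$ is injective. So $F$ has exactly one zero there, and that zero is simple. The last assertion is Koebe's theorem. ∎

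*Proof of Theorem 1.2.* Let $z$ be good. Say that an eigenvalue $\lambda$ *moves with $e$* if $u(\lambda)+z_ev(\lambda)=0$. In that case Lemma 3.1 applies, $\lambda$ is simple, and $\partial_e\lambda=\varphi'(z_e)$. Otherwise $\lambda$ is a zero of $g$ with its full multiplicity.

**a)** Let $k_0$ be the index of the unperturbed coefficient, or $0$ if there is none. Multiplying $\lambda$ by $t$ and each $z_e$ by $t^{k_0-k}$ multiplies $F$ by $t^{nk_0}$. Differentiating at $t=1$ gives
$$\sum_e(k_0-k)z_e\,\partial_eF+\lambda\,\partial_\lambda F=nk_0F. \tag{3}$$
Suppose that a nonzero eigenvalue of multiplicity $s$ moves with no entry. Then every $\partial_eF=gv$ vanishes there to order at least $s$. By (3) so does $\partial_\lambda F$, which is impossible. Thus every nonzero eigenvalue moves with some entry and is simple.

At such an eigenvalue $\partial_e\lambda=-\partial_eF/\partial_\lambda F$, so (3) becomes
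$$\sum_e(k_0-k)z_e\,\partial_e\lambda=\lambda.$$
Some $e$ therefore has $|\partial_e\lambda|\ge|\lambda|/(2qm)$, and $\lambda$ moves with this $e$. By Lemma 3.1, no other eigenvalue is closer to $\lambda$ than $r(z_e)\ge\gamma|\lambda|$.

**b)** Suppose that $\lambda$ moves with $e$. Since $0\in Z_e$ we have $r(z_e)\le|\lambda|$, which is the first bound. An entry of $X$, as a function of $\zeta$, is the rational function $(vc_0-uc_1)/v$ evaluated at $\varphi(\zeta)$. Either this function vanishes identically, or it has at most $3N$ finite zeros and poles, all at distance at least $r(z_e)$ from $\lambda$. In the second case the logarithmic derivative of the entry is at most
$$3N|\varphi'(z_e)|/r(z_e)=12N/\rho$$
in modulus.

If $\lambda$ does not move with $e$, then it is independent of $z_e$, and the entry is $c_0(\lambda)+z_ec_1(\lambda)$. By the definition of $E_e$, its modulus is at least $\rho|c_1(\lambda)|$. Both bounds follow. ∎

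The next lemma identifies a column of $\hat P(\mu)^{-1}$ that is an entrywise accurate eigenvector.

**Lemma 3.2.** *Let $z$ be good, let $e=(i,j,k)$ be a perturbed entry, and suppose that $\mu$ is not an eigenvalue. If*
$$\tau=\left|\frac{z_e\,\partial_eF(z,\mu)}{F(z,\mu)}\right|\ge\frac4\rho,$$
*then there is a nonzero eigenvalue $\lambda$, with right eigenvector $x$, such that*
$$\mu=\lambda\exp(\theta_0),\qquad\big(\hat P(\mu)^{-1}\big)_{si}=x_s\exp(\theta_s)\quad\text{for }s=1,\dots,n,$$
*where every $|\theta_s|\le16N/(\rho\tau)$.*

*Proof.* We have $\tau=|z_e|/|z_e-R(\mu)|$, so $|R(\mu)-z_e|\le2/\tau\le\rho/2$. Take $\varphi$ from Lemma 3.1 and put $\lambda=\varphi(z_e)$. On the segment from $z_e$ to $R(\mu)$, (2) gives $r\ge\rho|\varphi'|/8$. If $f$ is a nonzero polynomial of degree at most $N$ whose zeros lie in $Z_e$, then the logarithmic derivative of $f\circ\varphi$ on this segment is at most $8N/\rho$ in modulus. Hence $f(\mu)=f(\lambda)\exp(\theta)$ with $|\theta|\le16N/(\rho\tau)$.

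This applies to $f(\lambda)=\lambda$. It also applies to each entry in column $i$ of the adjugate that is not identically zero, because these entries do not involve row $i$ and so have $c_1=0$. That column is nonzero at $\lambda$, since
$$a_e\lambda^k\big(\operatorname{adj}\hat P(\lambda)\big)_{ji}=\partial_eF=g(\lambda)v(\lambda)\ne0.$$
Take $x=\operatorname{adj}\hat P(\lambda)\,\underline e_i/F(z,\mu)$. ∎

For generic Puiseux series, the valuation of a determinant equals a max-plus permanent [12, Lemma 3.3]. We now prove a quantitative version for rounded matrices. The one-variable estimate used here is of the kind used in [3].

**Lemma 3.3.** *Let $f(z)$ be homogeneous of degree at most $n$, and of degree at most two in each multiplier. Let $c$ be one of its coefficients and let $0<\theta\le1$. Then $|f(z)|\ge\theta^n|c|$ with probability at least $1-8n\theta/\delta$.*

*Proof.* For a polynomial $p$ of degree at most two in one variable, $|p|<\theta|p'|$ can hold only within distance $2\theta$ of a root. This event has probability at most $8\theta/\delta$. Differentiate $f$ successively with respect to the variables of the chosen monomial, ending with a constant of modulus at least $|c|$. Apply the estimate at each step, conditionally on the other variables. ∎

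For Corollary 1.4 we also need *symmetric rounding* of a pencil $B-\lambda I$, where $B$ is real symmetric or $B=\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$. Here $b_{ij}$ and $b_{ji}$ share a multiplier, and the entries of $I$ have their own independent multipliers.

**Lemma 3.4.** *Round all the coefficients of $P$, either independently or symmetrically. Fix $\mu\ne0$ and $0<\theta\le1$, and put $\mathcal P_{ij}=\max_k\log|(A_k)_{ij}\mu^k|$. With probability at least $1-16n^3\theta/\delta$, every minor $f$ of $\hat P(\mu)$ of order $n$ or $n-1$ satisfies*
$$|f|\ge\theta^n\,2^{\operatorname{perm}(\mathcal P')},$$
*where $\mathcal P'$ is the corresponding submatrix of $\mathcal P$.*

*Proof.* There are at most $2n^2$ such minors. By Lemma 3.3 it suffices to find, in each one with finite permanent, a coefficient of modulus at least $2^{\operatorname{perm}(\mathcal P')}$. Take an optimal assignment and the largest term in each assigned entry. Under independent rounding, no other choice gives the same monomial.

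Under symmetric rounding, view the assignment as a directed graph consisting of cycles and at most one path, whose ends are fixed by the minor. The monomial determines this graph up to the reversal of cycles of length at least three. For real symmetric $B$, reversal changes neither the sign nor the product, so there is no cancellation.

For $B=\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$, every such cycle is even. Its weight is the average of the weights of its two alternating sets of transpositions. We can therefore choose an optimal assignment with no such cycles, and its monomial then occurs only once. ∎

## 4 Max-plus scaled eigenvalue algorithm

We work with the quantities
$$h_i(\mu)=\big(\mu\hat P'(\mu)\hat P(\mu)^{-1}\big)_{ii}=\sum_{e=(i,j,k),\ k\ge1}k\,\frac{z_e\,\partial_eF}{F}. \tag{4}$$
They are unchanged by diagonal scaling of $\hat P$, and their sum is
$$h(\mu)=\frac{\mu\,\partial_\lambda F(z,\mu)}{F(z,\mu)}=\sum_\lambda\frac{\mu}{\mu-\lambda}, \tag{5}$$
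where eigenvalues are counted with multiplicity. We use $h$ to locate the eigenvalues, and the largest $h_i$ to select the column in Lemma 3.2.

After max-plus scaling, Lemma 3.4 bounds the determinant below by $2^{-O(nL)}$. Elimination with $O(nL)$ bits would then cost about $n^4L$ at each point $\mu$. The following lemma saves a factor of $n$ by using high precision in only a few directions. It combines iterative refinement with a trade between dimension and precision that is familiar from exact linear algebra [21]. We use the standard fact that a positive definite matrix with eigenvalues between $2^{-O(t)}$ and $2^{O(t)}$ can be inverted to $O(t)$ bits by Cholesky factorization in $O(t)$-bit arithmetic [11, Chapter 10].

**Lemma 4.1.** *Let $H,Y\in\mathbb C^{n\times n}$ have norm at most $1/2$, with entries available to $O(nb)$ bits, where $b\ge\log n+10$ is an integer. Suppose that $|\det H|^2\ge2^{-nb}$. In $\tilde O(n^3b)$ bit operations we can compute the diagonal of $YH^{-1}$ to within $2^{-b}$, and any one column of $H^{-1}$ to within $2^{-nb}$.*

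*Proof.* Pad with $\frac12I$ so that $n=2^p$, and put $M=H^*H$. We construct sets
$$\{1,\dots,n\}=S_0\supset S_1\supset\dots\supset S_{p+1}=\emptyset,\qquad|S_l|=n_l=n/2^l\quad(l\le p).$$
Put $t_l=2^lb$, so that $n_lt_l=nb$. Let $I_S$ be the coordinate projector onto $S$, and define
$$M_l=M+\tfrac12I_{S_l}\preceq I,\qquad G_l=M_l^{-1},\qquad T_l=2I-G_l(S_l,S_l).$$
Since $M\succ0$ and $G_l\succeq I$, we have $0\prec T_l\preceq I$. Also
$$\det T_l\ge\det(T_l/2)=\det M/\det M_l\ge2^{-n_lt_l}. \tag{6}$$
Let $J_l=S_l\setminus S_{l+1}$, and let $U_l$ consist of the columns of $G_l$ indexed by $J_l$. The Woodbury formula gives
$$G_{l+1}=G_l+U_l\,T_l(J_l,J_l)^{-1}U_l^*. \tag{7}$$
We will choose $J_l$ so that
$$T_l(J_l,J_l)\succeq2^{-5t_l}I. \tag{8}$$
We have $U_lU_l^*\preceq2G_lM_lG_l=2G_l$ and $\|G_0\|\le2$. So (7) and (8) give $\|G_l\|\le2^{6t_l}$ by induction. All quantities at level $l$ thus have size $2^{O(t_l)}$, and we keep $O(t_l)$ bits of each.

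**i) Applying $G_l$.** We build a procedure $\Pi_l$ that returns $G_lr$ to within $\epsilon_l=2^{-t_l-4}$ whenever $\|r\|\le1$. For $\Pi_0$ we invert $M_0$ once and multiply by the result. For $\Pi_{l+1}$, compute
$$x=\Pi_l(r),\qquad r'=(r-M_lx)/(2\epsilon_l),\qquad x'=x+2\epsilon_l\Pi_l(r').$$
Here $\|r'\|\le1/2$ and $\|x'-G_lr\|\le2\epsilon_l^2$. Add to $x'$ the last term of (7) applied to $r$, using stored copies of its factors. With $O(t_l)$ bits, rounding contributes at most $\epsilon_l^2$, so the total error is below $\epsilon_{l+1}=16\epsilon_l^2$.

Products with $M$ are formed as $H^*(Hx)$. The cost therefore satisfies $c_{l+1}=2c_l+\tilde O(n^2t_l)$, which gives $c_l=\tilde O(n^2t_l)$.

A constant number of the same refinement steps gives error $2^{-Ct_l}$ for any constant $C$. We can thus compute the $n_l$ columns of $G_l$ indexed by $S_l$ to this accuracy at cost $\tilde O(n^2n_lt_l)=\tilde O(n^3b)$. They supply $T_l$ and, once $J_l$ is chosen, the factors in (7).

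**ii) Choosing $J_l$.** Write $T=T_l$, $t=t_l$ and $s=n_l$. If $s=1$, then (6) gives (8). Otherwise compute a Hermitian $T'$ with
$$T+2^{-8t}I\preceq T'\preceq T+2^{-7t}I.$$
Invert $T'$ and perform $s/2$ steps of symmetric elimination on the inverse, always pivoting on the largest diagonal entry. Let $J$ be the set of remaining indices and $\Sigma$ the remaining block.

A rounding error in a Schur complement is equivalent to the same additive change in the original matrix. So, with $O(t)$ bits, the computed pivots and $\Sigma$ are exact for a matrix $Q$ with $\frac12T'^{-1}\preceq Q\preceq2T'^{-1}$. In particular $Q\succeq I/4$ and $\Sigma\succeq I/4$. Diagonal entries decrease during elimination, apart from rounding errors, so each diagonal entry of $\Sigma$ is at most twice every pivot.

By (6), the product of the $s/2$ pivots is $\det Q/\det\Sigma\le2^{s(t+2)}$. The smallest pivot is therefore at most $2^{2t+4}$, and $\|\Sigma\|\le s2^{2t+4}\le2^{3t}$. Hence
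$$T'(J,J)\succeq\tfrac12Q^{-1}(J,J)=\tfrac12\Sigma^{-1}\succeq2^{-3t-1}I,$$
which implies (8) for $J_l=J$. This step and the inversion of $T_l(J_l,J_l)$ cost $\tilde O(s^3t)\le\tilde O(n^3b)$.

**iii) Output.** We have $H^{-1}=G_{p+1}H^*$, so $\Pi_{p+1}$ gives the required column. By (7),
$$YH^{-1}=YG_0H^*+\sum_{l=0}^p(YU_l)\,T_l(J_l,J_l)^{-1}(HU_l)^*.$$
The diagonal of each term can be computed to within $2^{-2b}$ at cost $\tilde O(n^3b)$. ∎

From now on $P$, $L$ and $\delta$ are as in Theorem 1.3.

**Lemma 4.2.** *Let $\Omega$ be a set of $2^{O(L)}$ nonzero points with $|\log|\mu||\le2^{O(L)}$, chosen independently of $z$. With probability at least $1-\delta/8$, no point of $\Omega$ is an eigenvalue and the following holds for every $\mu\in\Omega$. In $\tilde O(qn^3L)$ bit operations we can compute all $h_i(\mu)$ to within $1/(1000n)$, and any one column of $\hat P(\mu)^{-1}$ with entrywise relative error at most $\delta/4$. The same holds for $\hat P^T$.*

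*Proof.* Apply Lemma 3.4 at every point of $\Omega$, with $\theta=2^{-O(L)}$ small enough for a union bound. Given $\mu$ and a column index $i$, replace each finite $\mathcal P_{st}$ by an integer in $[\mathcal P_{st},\mathcal P_{st}+2]$, and apply Lemma 1.1. This gives diagonal matrices $D_1,D_2$ of powers of two. With $\sigma=4n(q+1)^2$, the matrices
$$H=D_1\hat P(\mu)D_2/\sigma,\qquad Y=D_1\,\mu\hat P'(\mu)\,D_2/\sigma$$
have norm at most $1/2$. Every term in their entries has modulus at most one, so they can be formed to $O(nL)$ bits at cost $\tilde O(qn^3L)$.

Lemma 3.4 gives $2^{-O(nL)}\le|\det H|\le1$. An entry in column $i$ of $H^{-1}$ is exactly zero if its max-plus counterpart is $-\infty$. Otherwise the counterpart is $0$, and Cramer's rule with Lemma 3.4 shows that the entry has modulus at least $2^{-O(nL)}$. Now apply Lemma 4.1 with a sufficiently large $b=O(L)$, and undo the scaling. The minors of $\hat P^T$ are those of $\hat P$, so the argument covers both. ∎

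We locate the eigenvalues by subdivision, testing each region with a discretized Cauchy integral as in [15]. Eigenvalues may lie close to the contour, so we choose the contour at random. Put $K=1000L^2$. Let $a$ have uniformly distributed argument and, independently, let $s=\log|a|$ be uniform on $[1,2]$. Write
$$f_a(w)=\frac1{1-(w/a)^K}.$$

**Lemma 4.3.** *Given at most $2^L$ complex numbers $w_j$, at least one of which has modulus at most $1$, we have $\operatorname{Re}\sum_jf_a(w_j)\ge2/3$ with probability at least $3/4$.*

*Proof.* Order the numbers by increasing modulus. Put $s_j=\log|w_j|$, $\nu(s)=\#\{j:s_j\le s\}$ and $\kappa=1/(10L)$. Then $\nu\ge1$ on $[1,2]$, and
$$\int_1^2\log\frac{\nu(s+\kappa)}{\nu(s)}\,ds\le\kappa L=\frac1{10}.$$
So $\nu(s+\kappa)\le2\nu(s)$ with probability at least $9/10$.

The error $\xi_j=f_a(w_j)-\mathbf 1_{s_j\le s}$ has the form $\pm y/(1-y)$, where $|y|=2^{-K|s-s_j|}$ and $y$ has uniform argument. Its mean square given $s$ is $(4^{K|s-s_j|}-1)^{-1}$. Hence
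$$\mathbb E|\xi_j|\le\int_{\mathbb R}\big(4^{K|t|}-1\big)^{-1/2}dt=\frac{\pi}{K\ln2}<\frac5K.$$
It follows that $\mathbb E\sum_j2|\xi_j|/j\le20L/K\le1/50$. So this sum is at most $1/4$ with probability at least $0.92$.

Suppose that both events occur. Indices with $s_j\le s+\kappa$ satisfy $j\le2\nu(s)$, so their errors total at most $\nu(s)/4$. The remaining errors total at most $2^L/(2^{K\kappa}-1)<1/100$. The real part of the sum is therefore at least $\frac34\nu(s)-\frac1{100}>\frac23$. ∎

By (5), $K$ evaluations of $h$ give
$$C(c,w)=\frac1K\sum_{\omega^K=1}\frac{w\omega}{c+w\omega}\,h(c+w\omega)=\sum_\lambda\frac1{1-((\lambda-c)/w)^K}.$$
A *cell* is a closed square or annulus, with a test value and an enlargement defined as follows.

- A square with center $c$ and side $r$ has test value $\operatorname{Re}C(c,ra)$. Its enlargement is the disc of radius $8r$ about $c$.
- An annulus $\alpha\le\log|\lambda|\le\beta$ has test value $\operatorname{Re}\big(C(0,2^\beta a)-C(0,2^\alpha/a)\big)$. Its enlargement is $\alpha-3\le\log|\lambda|\le\beta+3$.

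**Lemma 4.4.** *If a cell contains an eigenvalue, its test value exceeds $0.3$ with probability at least $1/2$. If its enlargement contains no eigenvalue, its test value is less than $0.01$.*

*Proof.* The function $f_a(w)$ is within $2^{1-K}$ of $1$ for $|w|\le1$, and within $2^{1-K}$ of $0$ for $|w|\ge8$. Together with Lemma 4.3, this settles the case of a square.

For an annulus, zero eigenvalues contribute nothing, and each nonzero eigenvalue contributes
$$f_a(\lambda/2^\beta)+f_a(2^\alpha/\lambda)-1.$$
This proves the second assertion. If an eigenvalue $\lambda_0$ lies in the annulus, the total differs by less than $0.01$ from
$$\sum_{|\lambda|\ge|\lambda_0|}f_a(\lambda/2^\beta)+\Big(f_a(2^\alpha/\lambda_0)+\sum_{0<|\lambda|<|\lambda_0|}f_a(2^\alpha/\lambda)\Big)-1.$$
By Lemma 4.3, with probability at least $1/2$, the first sum and the bracket both have real part at least $2/3$. ∎

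Take $m=(q+1)n^2$ and $\eta=\delta/8$ in Theorem 1.2, and put
$$\epsilon=\frac{\delta\gamma\rho}{1280N^2m}=2^{-O(L)}.$$
The algorithm draws $O(L)$ independent copies of $a$ at the start. It *keeps* a cell if the computed test value exceeds $1/6$ for at least one copy. The power of two $\Lambda=2^{O(L)}$ is specified in the proof below.

---

**Algorithm 1.** Given $P$, compute the nonzero eigenvalues of a random rounding $\hat P$ and their eigenvectors.

1. Start from the annulus $|\log|\lambda||\le\Lambda$. Repeatedly bisect the range of $\log|\lambda|$ in every kept annulus and test the halves, until the ranges have length one.
2. Cover each kept annulus $\alpha\le\log|\lambda|\le\alpha+1$ by the grid squares of side $2^{\alpha-5}$ that meet it, and test them.
3. Repeatedly divide every kept square into four and test the parts, until the side is at most $\epsilon2^{\alpha-5}$.
4. Group the centers of the kept squares that are within relative distance $\gamma/2$ of each other. Choose one center $\mu$ from each group.
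5. For each chosen $\mu$, let $i$ maximize the computed $|h_i(\mu)|$. Return $\tilde\lambda=\mu$, and return the computed column $i$ of $\hat P(\mu)^{-1}$ as $\tilde x$. Obtain $\tilde y$ in the same way from $\hat P^T$.

---

*Proof of Theorem 1.3.* We use four events, each of which fails with probability at most $\delta/8$.

First, $z$ is good.

Second, all nonzero eigenvalues lie in the initial annulus. Each coefficient of $F$ in $\lambda$ is a homogeneous polynomial in $z$. Its own coefficients lie in $2^{-n2^L}\mathbb Z[\sqrt{-1}]$, and its value is at most $2^{O(n2^L)}$ in modulus. By Lemma 3.3, with the required probability, each coefficient that is not identically zero has modulus at least $2^{-O(n2^L)}$. Cauchy's root bound, applied to $F$ and its reversal, gives a suitable $\Lambda=O(n2^L)$.

Third, every cell containing an eigenvalue has a test value above $0.3$ for some copy of $a$. The cells that the algorithm could ever consider form a fixed family of size $2^{O(L)}$. Conditionally on $z$, Lemma 4.4 and a union bound show that $O(L)$ copies suffice.

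Fourth, the conclusion of Lemma 4.2 holds for the set $\Omega$ of all quadrature points and square centers belonging to this fixed family. This set depends on the copies of $a$ but not on $z$. So the lemma applies, even though the algorithm selects points from $\Omega$ adaptively.

Assume that all four events occur. At every quadrature point we have $|w\omega|\le|c+w\omega|$, so the test values are computed to within $0.002$. Every cell containing an eigenvalue is therefore kept, and every kept cell has an eigenvalue in its enlargement. After line 3, each nonzero eigenvalue lies in a kept square, and each kept center $\mu$ satisfies $|\mu-\lambda|\le\epsilon|\lambda|$ for some nonzero eigenvalue $\lambda$. By Theorem 1.2 a), line 4 chooses exactly one center for each nonzero eigenvalue.

For such a center, (5) and the gap bound give
$$|h(\mu)|\ge\frac1{2\epsilon}-\frac{4N}\gamma\ge\frac1{4\epsilon}.$$
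The index chosen in line 5 thus has $|h_i(\mu)|\ge1/(8n\epsilon)$. By (4), some entry in row $i$ satisfies Lemma 3.2 with $\tau\ge1/(8Nm\epsilon)$. The exponents in that lemma are then at most
$$128N^2m\epsilon/\rho=\delta\gamma/10$$
in modulus. By the gap bound, the eigenvalue supplied by the lemma is $\lambda$ itself. Allowing for the computational error $\delta/4$ gives $|\tilde x-x|\le\delta|x|$. The definition of a good $z$ is unchanged by transposition, so the same argument applies to $\tilde y$.

It remains to count operations. At each of the $O(L)$ levels of subdivision, an eigenvalue lies in the enlargements of $O(1)$ cells. So $O(NL)$ cells are tested, each with $O(LK)$ evaluations of $h$. By Lemma 4.2 the total cost is
$$O(NL^4)\cdot\tilde O(qn^3L)=q^2n^4L^{O(1)}.$$
We stop the algorithm if it exceeds this bound, which can happen only when one of the four events fails. ∎

*Proof of Corollary 1.4.* Increase $L$ by a constant to absorb the final normalizations.

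**a)** Rounding $A-\lambda I$ gives $A'-\lambda W$, with $W$ diagonal. Put $\hat A=W^{-1}A'$. This matrix has the same eigenvalues and right eigenvectors as the pencil, and $|\hat A-A|\le\delta|A|$. The eigenvalues that are not returned are exactly zero.

For real symmetric $A$, use symmetric rounding. Lemma 3.3 and Lemma 3.4 cover this case. Theorem 1.2 and Lemma 3.2 apply conditionally on $A'$, with only the coefficient of $\lambda$ perturbed, and (4) involves only the multipliers of that coefficient. The proof of Theorem 1.3 is therefore unchanged. Take $\hat A=W^{-1/2}A'W^{-1/2}$ and multiply the eigenvectors by $W^{1/2}$.

**b)** Apply the same symmetric construction to $\left[\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right]$. The result is $\left[\begin{smallmatrix}0&\hat A\\\hat A^*&0\end{smallmatrix}\right]$, with $|\hat A-A|\le\delta|A|$. Its positive eigenvalues are the nonzero singular values of $\hat A$, and the two blocks of each eigenvector are singular vectors. Normalization preserves entrywise relative accuracy.

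**c)** The $i$th leverage score is $\sum_k|u_{ik}|^2$, where the sum is over the normalized left singular vectors from part b). Every term is nonnegative and has small relative error, so the sum does too. ∎

## Conclusion

A random change in the last digit of each entry gives a fixed matrix a quantitative form of the genericity that max-plus theory assumes for Puiseux series. The nonzero eigenvalues become relatively separated and componentwise well conditioned, and max-plus scaling leaves only $O(nL)$ bits of cancellation to resolve. Together these facts give entrywise stable polynomial time algorithms for eigenvalues, eigenvectors, singular value decompositions and leverage scores.

The algorithm has not been implemented, and its constants and powers of $L$ are not optimized. It does not compute eigenvectors for a zero eigenvalue. We do not know whether the factor $n^4$ can be reduced to $n^3$.
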